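# When Does Spatial Coupling Help Basis Pursuit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudekar and Pfister asked whether convex decoders for compressed sensing benefit from spatial coupling. Simulations and heuristic arguments have suggested that they do not. We show that, for noiseless basis pursuit with i.i.d. sparse signals and regular LDPC measurement matrices of variable degree at least 3, the answer depends on signs.

If the signal takes both signs, or the matrix entries have random signs, then basis pursuit has a sharp threshold, and the threshold of a long coupled chain converges to it. If the signal is nonnegative and the matrix is zero–one, then coupling does help. For every variable degree at least 9 and all sufficiently large check degrees, it raises the threshold by a factor that does not decay to one with the chain length. Our lower bound on this factor tends to $e$ with the variable degree. This gain is not stable uniformly in the chain length. Finally, for nonnegative signals, three measurements per check and large check degree, coupling lifts the threshold from the belief propagation threshold of the erasure channel to at least its MAP threshold. That gain is unbounded in the variable degree.

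## I. Introduction

The subject of this paper is $\ell_1$ minimization, also called basis pursuit or linear programming (LP) reconstruction, with spatially coupled sparse matrices. Coupling originates in the convolutional low-density parity-check (LDPC) codes of Felström and Zigangirov [1]. On the binary erasure channel (BEC), it lifts the belief propagation (BP) threshold to the maximum a posteriori (MAP) threshold [2].

Kudekar and Pfister [3] brought coupling to compressed sensing. They found a clear gain for verification decoding and asked whether convex decoders gain as well. Their LP simulations, which used random $\pm1$ entries, showed almost no gain. Later work on dense matrices pointed the same way [4]–[6].

We prove that this negative answer is correct for exact recovery with randomly signed matrices, and false in general.

(i) *Mixed signs.* The LP threshold is determined by the infinite regular tree. The boundary of a long chain cannot move it (Theorem 1).

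(ii) *Nonnegative signals.* A decoding wave runs inside the linear program, at sparsity levels where the uncoupled program fails (Theorems 2 and 3).

### A. The ensembles

Write $l=d_l\ge3$ for the variable degree and $r=d_r=kl$ for the check degree, where $k\ge2$ is an integer. A graph has $N$ variables and $M$ checks.

The *uncoupled $(l,r)$ ensemble* matches variable sockets to check sockets uniformly at random.

The *coupled $(l,r,L)$ ensemble* is that of [3]. Its protograph has $k$ variables at each position $1,\dots,L$ and one check at each position $1,\dots,L+l-1$. A variable at position $i$ is joined to checks $i,\dots,i+l-1$. The graph is a uniformly random lift of this protograph, and $M/N\to l/r$ as $L\to\infty$.

Placing variables at all $L+l-1$ positions, and reading positions cyclically, gives an $(l,r)$-regular graph that we call the *ring*. Theorem 3 also uses the randomized $(l,r,L,w)$ ensemble of [2]. There, the edges leaving a position are spread evenly over $w$ consecutive check positions.

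"With high probability" (whp) refers to $N\to\infty$ with $l,r,L,w$ fixed. We use the standard facts that these graphs are locally tree-like and that averages of bounded local functions concentrate [7].

### B. Outline

Section II gives the model, earlier work, the main results and two preliminary lemmas. Section III treats mixed signs, and Section IV treats nonnegative signals. We close with open questions.

## II. Compressed Sensing

### A. System Model

The signal $x\in\mathbb R^N$ is independent of the matrix and has i.i.d. entries with
$$\mathbb P(x_i>0)=\epsilon p,\qquad \mathbb P(x_i<0)=\epsilon(1-p).$$
Its support is $S$ and its sign vector is $s\in\{0,\pm1\}^N$.

The matrix $\Phi$ is obtained by weighting the edges of the graph. Weights of parallel edges are added. We consider three choices.

- *Unit weights:* every weight is $1$.
- *Random signs:* the weights are independent and uniform on $\{\pm1\}$.
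- *Moment weights:* every check has three rows, and edge $e$ has weight $(1,\cos\theta_e,\sin\theta_e)^T$. The angles are independent and uniform.

LP *succeeds* if $x$ is the unique minimizer of $\|x'\|_1$ subject to $\Phi x'=\Phi x$. For a given ensemble, $\epsilon_-$ is the supremum of the $\epsilon$ at which LP succeeds whp, and $\epsilon_+$ is the infimum of those at which it fails whp.

### B. LP Reconstruction

For Gaussian matrices, LP has a sharp threshold [8]. Recent work gives a criterion under which a fixed matrix has that same threshold [9]. For LDPC matrices, expansion and girth give sufficient conditions for recovery [10], [11], but these do not establish a sharp threshold.

Coupled Gaussian matrices reach the information-theoretic limit under approximate message passing [4], [5]. The evidence in [5], [6] that LP gains nothing comes from simulations and from the shape of the state evolution map.

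The closest rigorous work concerns channel coding. Bazzi, Ghazi and Urbanke [12] proved that terminating a tail-biting chain does not change the threshold of LP decoding on the binary symmetric channel. Like them, we trade a small change of the noise parameter for a margin. On the BEC, by contrast, LP decoding is equivalent to peeling [13] and therefore gains from coupling. Our results show that both behaviors occur for ordinary basis pursuit.

### C. Main Results

**Theorem 1 (no gain with mixed signs).** *Let $0<p<1$ and use unit weights. There is a number $\epsilon^*=\epsilon^*(l,r,p)\in(0,l/r]$ such that*
$$\epsilon_-(l,r)=\epsilon_+(l,r)=\epsilon^*,$$
$$\epsilon_-(l,r,L)\ge\epsilon^*\ \text{ for all }L,\qquad \lim_{L\to\infty}\epsilon_+(l,r,L)=\epsilon^* .$$
*With random signs, the same holds for every $p\in[0,1]$, with threshold $\epsilon^*(l,r,1/2)$.*

The proof shows that all locally tree-like $(l,r)$-regular expanders share this threshold.

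**Theorem 2 (gain for nonnegative signals).** *Let $p=1$ and use unit weights. Put*
$$\Lambda_0=l(l-1),\qquad \Lambda_1=\frac{3\,l^l}{4\,(l+1)!}.$$
*For fixed $l$, as $r\to\infty$,*
$$\epsilon_+(l,r)\le\Big(\frac{\Lambda_0+o(1)}{r^l}\Big)^{1/(l-1)}\quad\text{if } l\ge3,\tag{1}$$
$$\inf_L\epsilon_-(l,r,L)\ge\Big(\frac{\Lambda_1-o(1)}{r^l}\Big)^{1/(l-1)}\quad\text{if } l\ge9.\tag{2}$$

At $l=9$ we have $\Lambda_0=72$ and $\Lambda_1>80$. Each further increment of $l$ more than doubles $\Lambda_1$ and less than doubles $\Lambda_0$. The guaranteed gain $(\Lambda_1/\Lambda_0)^{1/(l-1)}$ therefore exceeds one for all $l\ge9$. By Stirling's formula it tends to $e$. Since (2) is uniform in $L$, the gain is not an effect of rate loss.

For the third result, let $\epsilon^{\rm BP}$ and $\epsilon^{\rm MAP}$ denote the thresholds of an ensemble on the BEC. Define
$$\lambda(t)=\frac{t}{(1-e^{-t})^{l-1}},\qquad \lambda^{\rm BP}=\min_{t>0}\lambda(t).$$
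Substituting $t=ry$ in $\epsilon^{\rm BP}(l,r)=\inf_{0<y\le1}y/(1-(1-y)^{r-1})^{l-1}$ gives $r\epsilon^{\rm BP}(l,r)\to\lambda^{\rm BP}$.

**Theorem 3 (from the BP threshold to the MAP threshold).** *Let $p=1$ and use moment weights. For every fixed $l\ge3$,*
$$\lim_{r\to\infty}r\epsilon_-(l,r)=\lim_{r\to\infty}r\epsilon_+(l,r)=\lambda^{\rm BP}.$$
*For all $r,L,w$,*
$$\epsilon_-(l,r,L)\ge\frac{l}{4r},\qquad \epsilon_-(l,r,L,w)\ge\epsilon^{\rm BP}(l,r,L,w).$$

Taking $t=2\ln l$ shows that $\lambda^{\rm BP}\le3\ln l$. So the gain is unbounded in $l$, already for the $(l,r,L)$ ensemble.

The main theorem of [2] states that $\lim_w\lim_L\epsilon^{\rm BP}(l,r,L,w)=\epsilon^{\rm MAP}(l,r)$. The same substitution in the area condition of [2] gives $r\epsilon^{\rm MAP}(l,r)\to\lambda(t^*)$, where $t^*$ is the positive zero of
$$t(1-e^{-t})-l\big(1-(1+t)e^{-t}\big).$$
This function vanishes at $0$, and its derivative has the sign of $\lambda'(t)$. Hence $t^*$ lies beyond the minimizer of $\lambda$, and the gain is strict for every $l\ge3$. For $l=4$, the two limits are about $3.09$ and $3.91$.

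### D. Analytical Setup

Put $h(s,z)=sz$ for $s=\pm1$ and $h(0,z)=|z|$. For vectors, let $H(s,z)=\sum_ih(s_i,z_i)$. This is the directional derivative of the $\ell_1$ norm at $x$, so
$$\text{LP fails}\iff H(s,z)\le0\ \text{ for some nonzero }z\in\ker\Phi.\tag{3}$$
We call such a $z$ a *failing vector*. Turning a zero of $s$ into $\pm1$ cannot increase $H$, so success is monotone in $\epsilon$.

A graph is an *$\alpha$-expander* if every set $T$ of at most $\alpha N$ variables has at least $(l/2+1/4)|T|$ neighbors.

**Lemma 1.** *Each ensemble of Section I-A is whp an $\alpha$-expander, for some $\alpha>0$ independent of $N$.*

*Proof.* Expose the edges of a set of $t\le\alpha N$ variables one at a time. For small $\alpha$, each edge hits an already visited check with conditional probability at most $Ct/N\le1$. Failure of expansion requires at least $5t/4$ such hits. The expected number of bad $t$-sets is therefore at most
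$$(eN/t)^t\,2^{lt}\,(Ct/N)^{5t/4}\le\big(C'(t/N)^{1/4}\big)^t.$$
If $C'\alpha^{1/4}\le1/2$, the sum over $t$ tends to zero. ∎

The next lemma follows the expander arguments of [10], [14].

**Lemma 2.** *Consider an $\alpha$-expander with variable degree $l$, check degrees at most $r$ and weights $\pm1$. There are $C$, $a\in(0,1)$ and $q>1$, depending only on $l,r,\alpha$, such that every $z\in\ker\Phi$ with $\|z\|_1\le N$ satisfies*
$$\|z_T\|_1\le CN(|T|/N)^a\ \text{ for all }T,\qquad \sum_i|z_i|^q\le CN.$$
*In particular, every nonzero kernel vector has support of size $\Omega(N)$.*

*Proof.* Let $|T|\le\alpha N$, and let $T^+$ consist of all variables adjacent to a check of $T$. Write $\partial c$ for the neighbors of a check $c$. Expansion of the level sets $\{i\in T:|z_i|>t\}$, integrated over $t$, gives
$$\sum_c\max_{i\in T\cap\partial c}|z_i|\ge(l/2+1/4)\|z_T\|_1 .$$
The terms of a check equation sum to zero, so their absolute values sum to at least twice their maximum. Hence $\|z_{T^+}\|_1\ge(1+\frac1{2l})\|z_T\|_1$.

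Since $|T^+|\le lr|T|$, this step can be repeated $\lfloor\log_{lr}(\alpha N/|T|)\rfloor$ times. That proves the first bound, which is trivial for $|T|>\alpha N$. It implies that the $j$th largest $|z_i|$ is at most $C(j/N)^{a-1}$. The second bound follows, with a larger $C$, when $1<q<1/(1-a)$. ∎

## III. Mixed Signs

### A. The Threshold

Let $\mathbb T$ be the infinite $(l,r)$-regular tree, with a root variable $o$. A *null process* at level $\epsilon$ is a random pair $(s,z)$, indexed by the variables of $\mathbb T$, with the following properties.

- Its law is invariant under the automorphisms of $\mathbb T$.
- The $s_i$ are i.i.d., with the law of Section II-A.
- We have $\sum_{i\in\partial c}z_i=0$ at every check, and $\mathbb E|z_o|^q<\infty$ for some $q>1$.

Its *cost* is $\mathbb E\,h(s_o,z_o)$. Define $\epsilon^*$ as the infimum of the levels that admit a null process of negative cost, with $\inf\emptyset=1$.

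**Proposition 1.** *Consider a deterministic, locally tree-like sequence of $(l,r)$-regular graphs. Assume either unit weights and $0<p<1$, or arbitrary weights $\pm1$ and $p=1/2$.*

*(a) If $\epsilon<\epsilon^*$ and the graphs are $\alpha$-expanders for a fixed $\alpha>0$, then LP succeeds whp.*

*(b) If $\epsilon>\epsilon^*$, there is $\nu=\nu(l,r,p,\epsilon)>0$ such that LP fails whp, even after any $\nu N$ or fewer deterministic rows are appended to $\Phi$.*

On a tree, weights $\pm1$ can be turned into unit weights by flipping the signs of variables and checks. There are exactly two ways to do so, and they are negatives of each other. We call them *gauges*. Flipping $s_i$ and $z_i$ together preserves $h$. When $p=1/2$, it also preserves the law of $s$.

### B. Success Below the Threshold

We prove part (a). Fix $\epsilon<\epsilon'<\epsilon^*$, and let $s'$ be a sign vector at level $\epsilon'$, with support $S'$. Put
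$$\mathcal K=\{z\in\ker\Phi:\|z\|_1\le N\},\qquad D(s')=\max_{z\in\mathcal K}\big(-H(s',z)\big)\ge0.$$

*1) We have $\mathbb E D(s')=o(N)$.* Choose a maximizer $z$. Pull $(s',z)$ back to $\mathbb T$ through a random covering map, which sends $o$ to a uniform variable and extends by uniform bijections of the remaining edges at each node. For signed weights, also apply a uniformly chosen gauge.

The resulting pair is invariant and satisfies all check equations. Since the graphs are locally tree-like, its sign field converges in law to the i.i.d. field. Lemma 2 gives tightness and a uniform bound on $\mathbb E|z_o|^q$. Every subsequential limit is therefore a null process, and its cost is the limit of $-\mathbb ED(s')/N$. This cost cannot be negative, because $\epsilon'<\epsilon^*$.

*2) A failing vector has little mass outside $S$.* Obtain $s$ from $s'$ by deleting each nonzero entry with probability $\eta=1-\epsilon/\epsilon'$. Equivalently, obtain $s'$ from $s$ by giving each zero entry a fresh sign with probability $\eta'=(\epsilon'-\epsilon)/(1-\epsilon)$.

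Let $z=z(s)$ be a failing vector with $\|z\|_1=N$ if one exists, and let $z=0$ otherwise. For $i\notin S$,
$$\mathbb E[h(s_i',z_i)\mid s]\le|z_i|-\eta'(1-|2p-1|)\,|z_i|.$$
Since $H(s,z)\le0$, summing gives
$$\eta'(1-|2p-1|)\,\mathbb E\|z_{S^c}\|_1\le\mathbb ED(s')=o(N).\tag{4}$$
The coefficient on the left is positive because both signs occur.

*3) Such a vector is unlikely to exist.* For $\tau>0$, let
$$\mathcal K_\tau=\{z\in\mathcal K:\|z_{(S')^c}\|_1\le\tau N\}.$$
This set is symmetric and depends only on $S'$. On it, $|\langle s',z\rangle|\le D(s')+\tau N$.

Given $S'$, let $s''$ be an independent copy of $s'$, and let the $\sigma_i$ be independent uniform signs. For $i\in S'$, the difference $s_i'-s_i''$ is symmetric, with mean absolute value $4p(1-p)$. Jensen's inequality gives
$$4p(1-p)\,\mathbb E\sup_{\mathcal K_\tau}\Big|\sum_{i\in S'}\sigma_iz_i\Big|\le\mathbb E\sup_{\mathcal K_\tau}|\langle s'-s'',z\rangle|\le(2\tau+o(1))N.$$
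Given $S'$, the indicators $\xi_i=\mathbf 1\{i\notin S\}$, for $i\in S'$, are independent with mean $\eta$. Symmetrization and the Rademacher contraction inequality [15, Thm. 4.12], applied to $t\mapsto|t|$, yield
$$\mathbb E\sup_{\mathcal K_\tau}\Big|\sum_{i\in S'}(\eta-\xi_i)|z_i|\Big|\le4\,\mathbb E\sup_{\mathcal K_\tau}\Big|\sum_{i\in S'}\sigma_iz_i\Big|\le(C_p\tau+o(1))N.$$

A failing vector with $\|z\|_1=N$ and $\|z_{S^c}\|_1\le\tau N$ lies in $\mathcal K_\tau$. It makes the sum on the left at least $(\eta-2\tau)N$. By (4) and Markov's inequality, the failure probability is at most $C_p\tau/(\eta-2\tau)+o(1)$ for $\tau<\eta/2$. Let $\tau\to0$. ∎

### C. Failure Above the Threshold

We prove part (b) by copying a null process to the finite graph and projecting it onto the kernel. The projection requires a second moment, which the definition of $\epsilon^*$ does not supply.

*1) Obtaining a second moment.* Take a null process of negative cost at a level below $\epsilon$. Add independent nonzero signs to reach level $\epsilon$, and then replace $z_i$ by $\mathbb E[z_i\mid s]$. Neither step increases the cost. So we may assume that $z$ is an equivariant function of $s$, with $z_o\in L^q$ and $1<q\le2$.

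Let $P_t$ be the noise operator that resamples each $s_i$ independently with probability $1-e^{-t}$. We use two classical facts.

- *Hypercontractivity:* there is $t_0$ such that $P_t$ maps $L^q$ into $L^2$ for $t\ge t_0$ [16, Ch. 10]. The bound is independent of the number of coordinates, so it holds for countable products.
- *Analyticity:* since $P_t$ is a strongly continuous symmetric Markov semigroup, $t\mapsto P_tf$ is analytic on $(0,\infty)$ for every $f\in L^q$ [17, Ch. III, Thm. 1].

A continuous linear functional on $L^q$ that annihilates $P_tz_o$ for all $t\ge t_0$ must annihilate it for all $t>0$. By continuity it annihilates $z_o$. By the Hahn–Banach theorem, $z_o$ is therefore an $L^q$ limit of finite linear combinations of the $P_tz_o$ with $t\ge t_0$.

Apply one such combination of operators to every $z_i$. This preserves equivariance and the check equations, and the cost is continuous in $L^1$. We may thus assume that $z_o\in L^2$ and that the cost is $-3\gamma<0$.

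The check equations give $\mathbb Ez_o=0$. If $p=1/2$, we also replace $z(s)$ by $(z(s)-z(-s))/2$. This makes $z$ odd and, by convexity, does not increase the cost.

*2) Passing to the finite graph.* Put $\kappa=\frac12(\sqrt{r-1}-\sqrt{l-1})^2$. Let $z_i^R$ be the conditional expectation of $z_i$ given the signs within distance $R$ of $i$. It is bounded, has mean zero, and tends to $z_i$ in $L^2$. Fix $R$ such that
$$\mathbb E\,h(s_o,z_o^R)\le-2\gamma,\qquad \mathbb E\Big(\sum_{i\in\partial c}z_i^R\Big)^2\le\kappa\gamma^2/4 .$$

On the finite graph, define $\zeta_i$ by this local rule when the $R$-neighborhood of $i$ is a tree. Put $\zeta_i=0$ otherwise. For signed weights, apply the rule in a local gauge and transform back. Oddness makes the result independent of the gauge. Then
$$\mathbb EH(s,\zeta)\le(-2\gamma+o(1))N,\qquad \mathbb E\|\Phi\zeta\|_2^2\le(\kappa\gamma^2/4+o(1))N.$$
The entries of $\zeta$ are bounded and centered, and they are independent at distances above $2R$. Their covariance matrix therefore has norm at most a constant $C_R$ that does not depend on the graph.

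*3) Projecting onto the kernel.* First, only $o(N)$ eigenvalues of $\Phi\Phi^T$ lie below $\kappa$. To see this, orient $\mathbb T$ towards an end, so that every node has one parent. For a square-summable vector $g$ on the checks, split $\Phi^Tg$ into the contributions of the parent check and of the child checks. The first has norm $\sqrt{r-1}\,\|g\|_2$, and the second has norm at most $\sqrt{l-1}\,\|g\|_2$. Thus $\Phi\Phi^T\succeq2\kappa I$ on $\mathbb T$. The spectral moments of the finite matrices converge to those at a check of $\mathbb T$, which proves the claim.

Let $\Pi$ be the orthogonal projection onto the row space of the augmented matrix. That space is an orthogonal sum $V\oplus W$, where $V$ is spanned by the eigenvectors of $\Phi^T\Phi$ with eigenvalue at least $\kappa$. By the claim, $\dim W\le(\nu+o(1))N$. With $\nu=\gamma^2/(4C_R)$,
$$\mathbb E\|\Pi\zeta\|_2^2\le\kappa^{-1}\mathbb E\|\Phi\zeta\|_2^2+C_R\dim W\le(\gamma^2/2+o(1))N.$$

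Resampling $s_j$ changes $\zeta$ by a bounded amount on the $R$-neighborhood $B_j$ of $j$. It therefore changes $\|\Pi\zeta\|_2^2$ by $O(1+\|(\Pi\zeta)_{B_j}\|_2)$. The squares of these bounds sum to $O(N)$. By the Efron–Stein inequality, $\|\Pi\zeta\|_2^2$ has variance $O(N)$, and so does $H(s,\zeta)$.

Hence, whp, $\|\Pi\zeta\|_1\le\gamma N$ and $H(s,\zeta)<-\gamma N$. The kernel vector $\zeta-\Pi\zeta$ then has $H<0$. ∎

### D. Proof of Theorem 1

By Lemma 1, Proposition 1 applies to the uncoupled ensemble and to the ring, after conditioning on the graph. This gives the uncoupled threshold.

The kernel of the chain consists of the kernel vectors of the ring that vanish on the last $l-1$ positions. Extend the signal independently to those positions. By (3), success on the ring implies success on the chain, so $\epsilon_-(l,r,L)\ge\epsilon^*$.

Conversely, the vanishing conditions amount to one extra row for each of a fraction $(l-1)/(L+l-1)$ of the ring's variables. For $\epsilon>\epsilon^*$ and large $L$, this fraction is below $\nu$. So the chain fails whp.

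For small $\epsilon$, Lemma 2 shows that whp every nonzero kernel vector has $\|z_S\|_1<\|z\|_1/2$. Then LP succeeds, so $\epsilon^*>0$. For $\epsilon>l/r$, some nonzero kernel vector is whp supported on $S$. Then LP fails, so $\epsilon^*\le l/r$.

For random signs, multiply each column and its signal entry by a common fresh uniform sign. This preserves success, the law of the matrix and its independence from the signal. It also makes $p=1/2$. ∎

## IV. Nonnegative Signals

Let $p=1$. With unit or moment weights, the all-ones vector lies in the row space. Kernel vectors thus satisfy $\sum_iz_i=0$, and $H(s,z)=\sum_{i\notin S}(|z_i|-z_i)$. As observed in [18], it follows that
$$\text{the failing vectors are the nonzero }z\in\ker\Phi\text{ with }z_{S^c}\ge0.\tag{5}$$
In this section, $\lambda=r\epsilon$ and $\Lambda=r\lambda^{l-1}=r^l\epsilon^{l-1}$. For fixed $\Lambda$, we have $\lambda\to0$ as $r\to\infty$.

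### A. Verification on the Coupled Chain

We prove (2). The following rules are a version of the first verification decoder of Luby and Mitzenmacher [19]. The scaling $r^{-l/(l-1)}$ for that decoder is due to Zhang and Pfister [20]. The rules serve only in the analysis, so they may refer to $S$.

> All messages start unverified.
>
> - A variable sends "verified" if it has received "verified" from another check.
> - A check sends "verified" to $i\in S$ if all its other neighbors have sent "verified".
> - A check sends "verified" to $i\notin S$ if all its neighbors in $S$ have sent "verified".

By (5) and induction, every failing vector vanishes at each variable that receives a verified message.

*1) Density evolution.* For a nonnegative sequence $y$ indexed by $\mathbb Z$, define
$$F(y)_j=\frac1l\sum_{i=j-l+1}^{j}\ \prod_{\substack{i\le m\le i+l-1\\ m\ne j}}y_m .$$
The map $F$ is monotone, commutes with shifts, and is homogeneous of degree $l-1$. In particular, it preserves nondecreasing sequences.

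On the computation tree, consider a message sent in round $t$ by a check at position $j$. Let $u_j^{(t)}$ be the largest probability, over edge types, that it is unverified given that its recipient is in $S$. Define $v_j^{(t)}$ in the same way for recipients outside $S$. Set both to zero at positions without checks. They are nonincreasing in $t$.

A check has at most $r/l$ neighbors at each position. Given whether a variable is in $S$, its incoming messages are independent. The union bound gives
$$v^{(t+1)}\le\lambda F(u^{(t)}),\qquad u^{(t+1)}\le\lambda F(u^{(t)})+rF(v^{(t)}).$$
Consequently, $u^{(t)}\le y$ implies
$$u^{(t+2)}\le\mathcal T(y):=\lambda F(y)+\Lambda F(F(y)).$$

*2) The wave.* Take $y_j=1/2$ for $j<0$ and $y_j=1$ for $j\ge0$. For $j\ge0$, at most $j+1$ windows in $F(y)_j$ start at some $i\ge0$. A window starting at $i<0$ contributes $2^i$. Together with monotonicity in $j$, this gives
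$$F(y)_j\le\frac{j+2}{l}\quad(j\ge0),\qquad F(y)_j\le\frac2l\quad(j\le0).\tag{6}$$
It follows that
$$F(F(y))_0\le\frac{(l+1)!}{2\,l^l}\sum_{m=0}^{l-1}\frac{2^m(l+1-m)!}{(l+1)!}.$$
For $l\ge9$, the first three terms of the sum are at most $1$, $1/5$ and $2/45$. Successive terms have ratio at most $2/3$. The sum is thus at most $4/3$, and $F(F(y))_0\le1/(2\Lambda_1)$.

Fix $\Lambda<\Lambda_1$. For all large $r$, independently of $L$, we have $\rho:=2\mathcal T(y)_0<1$. Hence $\mathcal T(y)_j\le1/2$ for all $j\le0$.

Initially $u_j=0$ for $j\le0$. The region in which $u_j\le1/2$ therefore advances by one position every two rounds, until it covers the chain. A constant sequence $a\le1/2$ satisfies $\mathcal T(a)\le2a\,\mathcal T(1/2)\le\rho a$. So $u^{(t)}$ and $v^{(t)}$ tend to zero.

The expected fraction of variables that are never verified is thus $o(1)$. By Lemmas 1 and 2, whp these variables cannot support a nonzero kernel vector. This proves (2). ∎

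### B. A Criterion for Failure

For the uncoupled ensemble we must show that LP itself fails, which is more than the failure of verification.

Expose $S$, its edges and their weights. Using only this information, choose a set $S_0\subseteq S$, a set $U$ of rows containing the supports of the columns in $S_0$, and an integer $n\ge1$. We require $N-|S|-n\to\infty$ in probability. The columns $\phi_1,\phi_2,\dots$ outside $S$ remain exchangeable.

Let $\mathcal G$ be the space of vectors supported on $U$ and orthogonal to the columns in $S_0$. A column $\phi$ *blocks* $g\in\mathcal G$ if it is supported on $U$ and $\langle g,\phi\rangle\le0$.

The next lemma is a leave-one-out argument. It adapts to exchangeable columns a bound of Hayakawa, Lyons and Oberhauser on random convex hulls [21].

**Lemma 3.** *Let $0<b'<b<1$ be constants, and suppose that whp $\dim\mathcal G\le b'n$. Suppose also that, for each fixed $m\ge0$, the following holds whp after $n+m$ further columns are exposed: every $g\in\mathcal G$ is blocked by the next column with conditional probability at least $b$. Then whp there is a failing vector supported on $S_0\cup S^c$.*

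*Proof.* For each $\phi_j$ supported on $U$, impose the constraint $\langle g,\phi_j\rangle\ge1$ on $g\in\mathcal G$. If these constraints are infeasible, Gordan's theorem gives a nontrivial nonnegative combination of those columns that is orthogonal to $\mathcal G$. This combination lies in the span of the columns in $S_0$. By (5), it yields the required failing vector.

Let $f_m$ be the probability that $\dim\mathcal G\le b'n$ and that the constraints from the first $n+m$ columns are feasible.

A feasible system has a unique solution of least Euclidean norm. By the optimality conditions and Carathéodory's theorem for cones, this solution is determined by at most $\dim\mathcal G$ constraints. Deleting any other column leaves it unchanged.

By exchangeability, the following event therefore has probability at least $(1-b')f_{m+1}$: the event defining $f_m$ holds, and the next column does not block the least-norm solution. By hypothesis, this event has probability at most $(1-b)f_m+o(1)$. Hence
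$$\limsup_{N\to\infty}f_m\le\Big(\frac{1-b}{1-b'}\Big)^m .$$
Since $m$ is arbitrary, the full system is infeasible whp. ∎

### C. The Uncoupled Ensemble with Unit Weights

We prove (1). Fix $\Lambda>\Lambda_0$, then a small $\eta>0$, and then a large $r$.

Let $S_0$ consist of the variables of $S$ whose checks each receive exactly one edge from $S$. Let $U$ be the set of these checks. The columns in $S_0$ have disjoint supports of size $l$, so whp
$$\dim\mathcal G=(l-1)|S_0|\le(1+\eta)(l-1)\epsilon N.$$
Take $n=\lfloor(1-\eta)N\rfloor-|S|$, which is whp at least $(1-2\eta)N$. We may then use
$$b'=\frac{(1+\eta)(l-1)\epsilon}{1-2\eta}.$$

After $n+m$ further columns are exposed, $(\eta+o(1))rM$ check sockets are free. Call a variable of $S_0$ *usable* if each of its checks has at least $(1-\eta)\eta r$ free sockets.

In the local limit, each other socket at a check of a support variable independently belongs to $S$ with probability $\epsilon$ or is free with probability $\eta$. Since $r\epsilon\to0$ and $r\eta\to\infty$, a support variable is usable with probability tending to one as $r\to\infty$. For large $r$, there are therefore whp at least $(1-\eta)\epsilon N$ usable variables.

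Number the checks of each usable variable by $\mathbb Z_l$. Choose an ordered tuple of $l$ distinct usable variables, and one check of each. The next column has exactly this ordered tuple of checks with probability at least $((1-\eta-o(1))/M)^l$.

Adding one to all $l$ check numbers splits these choices into orbits of size $l$. The columns in an orbit sum to the sum of the $l$ chosen support columns, which is orthogonal to $\mathcal G$. So, for each $g\in\mathcal G$, every orbit contains a column that blocks $g$. The blocking probability is therefore at least
$$(1-o(1))\frac{(1-\eta)^{2l}}{l}\Big(\frac{\epsilon Nl}{M}\Big)^l=(1-o(1))(1-\eta)^{2l}\,\frac{\Lambda\epsilon}{l}.$$
Since $\Lambda>l(l-1)$, the limit exceeds $b'$ for small $\eta$. Lemma 3 proves (1), and Theorem 2 follows. ∎

### D. Moment Weights

We now prove Theorem 3. A *stopping set* is a nonempty set of variables from which no check receives exactly one edge.

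*1) Success.* We use the classical fact that three trigonometric moments identify a single nonnegative spike; see, for example, [22].

Let $z$ be a failing vector, and put $T=\{i\in S:z_i\ne0\}$. This set is nonempty, because $\sum_iz_i=0$. Suppose that a check receives exactly one edge $e$ from $T$. Write $z_{e'}$ for the value of $z$ at the variable of edge $e'$. The three rows of the check give
$$\sum_{e'}z_{e'}\big(1-\cos(\theta_{e'}-\theta_e)\big)=0.$$
For $e'\ne e$ we have $z_{e'}\ge0$, and the angles are almost surely distinct. So these values vanish. The first row then gives $z_e=0$, a contradiction. Thus $T$ is a stopping set.

Regard $S$ as an erasure pattern. Below the BEC density evolution threshold, its largest stopping set has size $o(N)$ whp. A stopping set $T$ has at most $l|T|/2$ neighbors, so Lemma 1 excludes small ones. Hence $\epsilon_-\ge\epsilon^{\rm BP}$ for each ensemble.

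For the $(l,r,L)$ ensemble, the check-to-variable erasure probabilities satisfy $u^{(t+1)}\le\lambda F(u^{(t)})$. By (6), the wave argument of Section IV-A applies whenever $2\lambda/l<1/2$. This proves all the lower bounds in Theorem 3.

*2) A small seed cannot complete peeling.* Consider the uncoupled ensemble, with $\lambda>\lambda^{\rm BP}$ fixed. Call a check socket *occupied* if its edge comes from $S$. There are $Q=l|S|=(\lambda+o(1))M$ occupied sockets. A set $Z$ of them *unlocks* $S$ if the variables of $S$ with no socket in $Z$ contain no stopping set.

**Lemma 4.** *There is $\beta\in(0,1)$, depending only on $l$ and $\lambda$, such that for all large $r$, whp no set of at most $\beta Q$ sockets unlocks $S$.*

*Proof.* We use the continuous-time construction of Janson and Luczak [23]. Since $\lambda>\lambda^{\rm BP}$, there is $y\in(0,1)$ with
$$5\xi:=y^{l-1}\big(1-e^{-\lambda y^{l-1}}\big)-y^l>0.$$
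Put $\tau=(l-1)\ln(1/y)$. Give the occupied sockets independent exponential lifetimes of mean one. Let $J$ count those that outlive $\tau$ and share a check with another that does.

The mean of $J/Q$, given the occupied sockets, converges in probability to
$$y^{l-1}\big(1-(1-\epsilon y^{l-1})^{r-1}\big).$$
For large $r$, this conditional mean whp exceeds $y^l+4\xi$. Condition on occupied sockets with this property. One lifetime changes $J$ by at most two. So $J>(y^l+3\xi)Q$, except with probability at most $e^{-\xi^2Q/2}$.

Fix $Z$ with $|Z|\le\xi Q$. Call a remaining socket *active* if it is in $Z$ or is the only remaining socket of its check. Repeat the following step. Delete the first active socket, or the first remaining socket if none is active. Then wait for $l-1$ further sockets to expire, and let these $l$ sockets form a variable. By memorylessness, this produces the required uniform grouping of sockets into variables.

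If $Z$ unlocks $S$, every step finds an active socket. Consider two sockets outside $Z$ that share a check and outlive $\tau$. Neither can become active while the other remains, so both remain at time $\tau$. Thus at least $J-2|Z|>(y^l+\xi)Q$ sockets remain at that time.

On the other hand, the waiting times are independent exponentials. Their rates are the positive integers below $Q$ that are not multiples of $l$, in decreasing order. The time needed to come down to $(y^l+\xi)Q$ sockets has mean tending to
$$\frac{l-1}{l}\ln\frac1{y^l+\xi}<\tau.$$
By a Chernoff bound, this time exceeds $\tau$ with exponentially small probability.

Hence $Z$ unlocks $S$ with probability at most $2e^{-c_0Q}$, where $c_0>0$ depends only on $l$ and $\lambda$. For small $\beta\le\xi$, there are at most $e^{c_0Q/2}$ sets of size at most $\beta Q$. A union bound finishes the proof. ∎

*3) Failure.* Apply Lemma 3 with $S_0=S$, with $U$ the set of all rows, and with $n=\lfloor N/2\rfloor$. Since $\dim\mathcal G\le3M$, we can take $b'=7l/r$. It suffices to find a blocking probability $b>0$ that does not depend on $r$.

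A vector $g\in\mathcal G$ assigns to each check a function
$$g_c(\theta)=A_c-B_c\cos(\theta-\varphi_c),\qquad B_c\ge0.$$
For each variable of $S$, the values $g_c(\theta_e)$ on its $l$ edges sum to zero.

Put $\rho=\beta/(2\lambda)$, and choose $\omega\in(0,\pi/2)$ so small that
$$1-\cos\rho\,\sec\omega>l(\sec\omega-1).\tag{7}$$
Call a check *negative* if $g_c\le0$ on an arc of length $2\omega$. Any other check has $A_c>B_c\cos\omega\ge0$. It therefore satisfies
$$g_c\ge-A_c(\sec\omega-1),\qquad g_c(\theta)\ge A_c(1-\cos\rho\,\sec\omega)\ \text{ if }|\theta-\varphi_c|\ge\rho,\tag{8}$$
where distances are measured on the circle.

Call an occupied socket *crowded* if another occupied socket of its check has an angle within $2\rho$ of its own. Whp, at most $\lambda\rho Q=\beta Q/2$ sockets are crowded. Let $Z$ consist of the crowded sockets and the occupied sockets of negative checks.

We claim that $Z$ unlocks $S$. Take a nonempty set $T\subseteq S$ with no socket in $Z$. Among its checks, choose $c$ with the largest $A_c$. Every edge from $T$ to $c$ has an angle within $\rho$ of $\varphi_c$. Otherwise (7) and (8) would make the sum at its variable positive. Two such edges would be crowded, so there is exactly one. Thus $T$ is not a stopping set.

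By Lemma 4, whp and simultaneously for all $g\in\mathcal G$, the negative checks hold at least $\beta Q/2$ occupied sockets. The squares of the numbers of occupied sockets per check sum whp to at most $(\lambda^2+\lambda+1)M$. By the Cauchy–Schwarz inequality, at least $\beta'M$ checks are negative, where $\beta'>0$ does not depend on $r$.

After $n+m$ further columns are exposed, at most $rM/2$ sockets are free. For large $r$, whp all but $\beta'M/2$ checks have at least $r/4$ free sockets. Each edge of the next column therefore meets a negative check with conditional probability at least $\beta'/5$. Its independent angle then gives $g_c\le0$ with probability at least $\omega/\pi$.

We may thus take $b=(\beta'\omega/5\pi)^l$. For large $r$, this exceeds $b'$, and LP fails whp. This completes the proof of Theorem 3. ∎

### E. Sensitivity to Noise

The gain in Theorem 2 comes at a cost in conditioning.

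**Proposition 2.** *Let $p=1$, use unit weights, fix $\Lambda>\Lambda_0$, and let $r$ be sufficiently large. For every $\delta>0$ and all large $L$, the $(l,r,L)$ ensemble whp admits a nonnegative $x'\ne x$ with*
$$\|\Phi x'-\Phi x\|_1\le\delta\|x'-x\|_1 .$$

*Proof.* The failing vector from Section IV-C is nonpositive on $S$, because the columns in $S_0$ have disjoint supports. Its entries sum to zero, so half of its $\ell_1$ mass lies outside $S$. Normalize it to have $\ell_1$ norm $N$ and pass to the tree as in Section III-B. This gives a null process with $z\ge0$ outside the support and $\mathbb E[z_o\mathbf 1\{s_o=0\}]=1/2$.

The local conditional expectations $z^R$ retain both properties. They converge in $L^1$ to $\mathbb E[z\mid s]$, which satisfies the check equations. Choose $R$ with $\mathbb E|\sum_{i\in\partial c}z_i^R|\le\delta/8$.

Apply this rule on the chain wherever the $R$-neighborhood is a full regular tree, and put zero elsewhere. The boundary affects a fraction $O(lR/L)$ of the nodes. For large $L$, the resulting vector $\zeta$ whp satisfies $\|\zeta\|_1\ge N/4$ and $\|\Phi\zeta\|_1\le\delta N/4$. Take $x'=x+t\zeta$ with $t>0$ small. ∎

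## V. Discussion

Convexity alone does not rule out a gain from coupling. With mixed signs, a slight increase of $\epsilon$ turns failure into failure with a margin, and a boundary of small relative size cannot remove that margin. With nonnegative signals, the coefficient in (4) vanishes. The constraints at the boundary can then propagate through the entire chain. The random signs used in [3] place those matrices in the first case.

Our threshold results concern noiseless, exactly sparse signals and sparse matrices. Several questions remain.

1. Does the gain for zero–one matrices hold for $3\le l\le8$, or at moderate check degrees? Our bounds do not decide these cases, and they give no matching upper bound on the coupled threshold.

2. Can $\epsilon^*(l,r,p)$ be computed from a density evolution recursion? We have characterized it only by an optimization on the tree.

3. How fast does the noise sensitivity in Proposition 2 grow with $L$? The answer would indicate how much of the gain survives for the nonnegative LASSO at small noise.
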